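\documentclass[english]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\COST}{\mathrm{COST}}

\begin{document}

\title{The Complexity of Bayesian Static Parameter Estimation for
Partially Observed Diffusions in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article concerns the number of evaluations of the drift, diffusion coefficient and likelihood
that are needed to compute a posterior expectation with mean square error $\epsilon^2$, for a partially
observed diffusion with a static parameter. Multilevel Monte Carlo uses about $\epsilon^{-2}$ of them.
Let $D$ be the combined dimension of parameter and state. We prove that, for models with $r\geq2$
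bounded derivatives, the least possible number is $\epsilon^{-2D/(D+2r)+o(1)}$, the same as for a single
integral over $\R^D$. The formula also holds with $r=1$ when the drift and likelihood are Lipschitz
and the diffusion coefficient has a Lipschitz derivative. No ellipticity is assumed.
When the diffusion coefficient too is only Lipschitz, the answer changes. The exponent is still smaller
than $2$ in every dimension, but in high dimension it is strictly larger than the exponent of integration.
This is shown by constructing a Lipschitz diffusion coefficient which imitates, modulo a small period,
a drift that is expensive to detect.
\end{abstract}

\section{Introduction}

Diffusions observed with noise at discrete times form a standard class of hidden Markov models.
Their coefficients usually contain a static parameter $\theta$, and one wants expectations under the
posterior of $\theta$ and the hidden state. The transition densities are unknown, so an algorithm has to
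work from values of the drift $a$, the diffusion coefficient $b$ and the likelihood $g$. We ask how many such
values are needed for a mean square error (MSE) of $\epsilon^2$.

The multilevel Monte Carlo (MLMC) method \cite{giles,heinrich} writes the expectation as a telescoping sum
over discretizations and estimates each term from coupled samples. Jasra, Kamatani, Law and Zhou \cite{jklz}
brought it to the present problem. For globally Lipschitz, possibly degenerate, coefficients they obtain a cost of
$\mathcal{O}(\epsilon^{-2}|\log\epsilon|^2)$, and of $\mathcal{O}(\epsilon^{-2})$ if $b$ does not depend on the state.
Later work removed the discretization bias \cite{chada} and, under more smoothness, improved the couplings
\cite{gs,jmo}. These methods stop at $\epsilon^{-2}$, which is often called the optimal cost. For general Lipschitz
functionals of the whole path it is optimal up to logarithms \cite{creutzig}.

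A posterior expectation, however, is determined by finitely many functions on $\R^D$, where $D$ is the dimension
of $(\theta,x)$. If they have $r$ bounded derivatives, the natural lower bound is Bakhvalov's
bound for integration \cite{bakhvalov},
\begin{equation}\label{eq:int}
\epsilon^{-2D/(D+2r)}.
\end{equation}
The closest work on this gap that we know of is by Petras and Ritter \cite{pr}. They obtain almost matching
bounds for parabolic equations with variable drift and potential by means of fundamental solutions, which
requires a non-degenerate diffusion. Deterministic algorithms for marginal laws are studied in \cite{mry}, and
very hard problems whose coefficients are not globally Lipschitz are given in \cite{my}.

We prove the following, with no assumption on the rank of $b$.
\begin{enumerate}
\item The bound \eqref{eq:int} is attained, up to a factor $\epsilon^{-o(1)}$, for every integer $r\geq2$.
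It is attained for $r=1$ if $b$ has one more derivative, for example if $b=\sigma I$ with $\sigma$ a
component of $\theta$. For a scalar state and two parameters this gives $\epsilon^{-6/5+o(1)}$.
\item If all the functions are merely Lipschitz, $\mathcal{O}(\epsilon^{-2+c})$ evaluations suffice for some $c=c(D)>0$.
\item In that class, and in high dimension, \eqref{eq:int} cannot be attained by any algorithm: the exponent is strictly larger.
\end{enumerate}
The lower bounds hold for any notion of cost which charges for evaluations. The upper bounds count evaluations
only, as is usual in information-based complexity. They treat computations with an interpolated model as free
and are not statements about running time. The exponents do not depend on the number of observations, but the
constants do. We do not find the exact exponent in the fully Lipschitz class.

Section \ref{sec:model} sets out the model and the cost. Section \ref{sec:method} gives the algorithms and the two
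theorems. Section \ref{sec:hard} constructs the example behind the third statement. The estimates for the
algorithms are proved in the appendices.

\section{Model}\label{sec:model}

The hidden process is
$$
dX_t=a_\theta(X_t)dt+b_\theta(X_t)dW_t,\qquad X_t\in\R^d,\quad\theta\in\R^{d_\theta},
$$
with $d,d_\theta\geq1$ and $W$ a $d$-dimensional Brownian motion. Put $D=d_\theta+d$ and $V_t=(\theta,X_t)$.
Adding zero rows to the coefficients, we have $dV_t=a(V_t)dt+b(V_t)dW_t$. The law $\mu$ of $V_0$ combines the prior and
the initial distribution. The observation at time $p\in\{1,\dots,n\}$ has likelihood $g_p(v)=g_\theta(x,y_p)$.
The quantity of interest is
$$
\pi(\varphi)=\frac1Z\,\E\Big[\varphi(V_n)\prod_{p=1}^ng_p(V_p)\Big],\qquad Z=\E\Big[\prod_{p=1}^ng_p(V_p)\Big].
$$
Fix $d,d_\theta,n$, a constant $C_0\geq2$ and constants $m_k\geq D^k$. A function $f$ on $\R^D$ is \emph{of order $r$} if
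$|f(0)|\leq C_0$ and its weak derivatives of orders $1,\dots,r$ are bounded by $C_0$. Thus order $1$ means
globally Lipschitz. The class $\mathcal{M}(r,s)$ consists of the models that satisfy the following.

\begin{ass}\label{ass:class}
\leavevmode
\begin{itemize}
\item[{\rm(i)}] $a,g_1,\dots,g_n,\varphi$ are of order $r$, and $b$ is of order $s$;
\item[{\rm(ii)}] $C_0^{-1}\leq g_p\leq C_0$ and $|\varphi|\leq C_0$;
\item[{\rm(iii)}] $\int|v|^k\mu(dv)\leq m_k$ for all $k\geq1$.
\end{itemize}
\end{ass}

The class $\mathcal{M}(1,1)$ corresponds to the conditions on the model in \cite{jklz}, with the coefficients
now Lipschitz in $\theta$ as well as in $x$.

An algorithm is given $\mu$. It chooses points of $\R^D$ adaptively and receives the values of $a,b,g_1,\dots,g_n,\varphi$
there. Each point is one \emph{evaluation}. It may use any auxiliary random variables and any measurable
function of what it has seen. Let $\COST_{r,s}(\epsilon)$ be the infimum of the worst-case expected number of
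evaluations, over all algorithms that estimate $\pi(\varphi)$ with MSE at most $\epsilon^2$ throughout $\mathcal{M}(r,s)$.

Below, $C,c>0$ are constants that are uniform over the class, and $\|\cdot\|_k$ is the $L^k$ norm. We use the standard
moment and stability bounds for Lipschitz equations. We also use the fact that, for smooth coefficients, the $j$th
derivative of the solution in its initial point has all moments bounded in terms of the derivatives of the
coefficients of orders $1,\dots,j$; see \cite{kunita}.

\section{Method and Analysis}\label{sec:method}

\subsection{Method}

Since $Z\geq C_0^{-n}$, it is enough to estimate $\E[f(V)]$ for $f(V)=\prod_{p=1}^nf_p(V_p)$, where the $f_p$ and their
derivatives up to order $r$ are bounded. One projects the estimates of numerator and denominator onto their known
ranges and divides.

Fix a small $\kappa>0$ and set $\rho=\epsilon^{-\kappa}$. Multiply $a,b,f_p$ by $\chi(\cdot/\rho)$, where $\chi$ is smooth,
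equals $1$ on the unit ball and vanishes outside the ball of radius $2$. The derivative bounds change by a constant
factor. The expectation changes by at most $C\,\mathbb{P}(\sup_{t\leq n}|V_t|>\rho)\leq C\epsilon$, because all moments
are bounded. So we may assume that all functions vanish for $|v|>2\rho$ and that $|a|+|b|\leq C\rho$.
We write $x\lesssim y$ if $x\leq C\rho^{C'}y$, where $C'$ depends only on $D$ and $r$. As $\kappa$ is arbitrary, such
factors do not affect exponents.

For a function $u$ with bounded $r$th derivatives and a mesh $\eta\leq1$, take at each point of $\eta\mathbb{Z}^D$ the
tensor Lagrange interpolant on $r^D$ neighbouring nodes. Let $u^\eta$ be the blend of these by a smooth partition of unity.
This reproduces polynomials of degree $r-1$, so Taylor's theorem gives
\begin{equation}\label{eq:interp}
\|\nabla^j(u-u^\eta)\|_\infty\leq C\eta^{r-j}\quad(j\leq r),\qquad
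\|\nabla^ju^\eta\|_\infty\leq C_j\eta^{r-j}\quad(j\geq r).
\end{equation}
For $b$ we use $s$ in place of $r$. Let $V^\eta$ solve the equation with coefficients $a^\eta,b^\eta$ and the
same $(V_0,W)$, and let $f^\eta=\prod_pf_p^\eta$.

Each algorithm first reads the entire grid of some mesh $\delta$, which takes $\lesssim\delta^{-D}$ evaluations. After that the
model with superscript $\delta$ is known and serves as a control variate, as in \cite{bakhvalov,heinrich}. Finer
grids are read only along simulated paths.

\begin{lemma}\label{lem:lazy}
Let $dY_t=a'(Y_t)dt+b^\eta(Y_t)dW_t+dJ_t$, where $a'\in\{a^\delta,a^\eta\}$ and $J$ is a given adapted step process with
at most $m$ jumps. Then $Y$ can be simulated on $[0,n]$ with $\lesssim m+\eta^{-2}$ expected evaluations.
\end{lemma}

\begin{proof}
Boundedly many values determine the coefficients on the ball of radius $\eta$ about the current position. Read them,
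solve until $Y$ leaves the ball or $J$ jumps, and repeat. On each stage that ends with an exit, $Y-J$ moves by $\eta$.
The sum over all stages of the squared increments of $Y-J$ has expectation at most
$2\E(\int_0^n|a'(Y_t)|dt)^2+2\E\int_0^n|b^\eta(Y_t)|^2dt\leq C\rho^2$.
\end{proof}

\subsection{Multilevel Considerations}

To reach \eqref{eq:int} with $\delta^{-D}$ evaluations, the product of variance and cost on every level must be about $\delta^{2r}$.
The plain differences $f(V^\eta)-f(V^{2\eta})$ give $\eta^{2r-2}$, which is too large by a factor $\delta^{-2}$ at $\eta=\delta$.
We recover this factor in two different ways.

\subsubsection{Lipschitz drift and likelihood}

Let $(r,s)=(1,2)$. The unknown part of the drift, $\alpha=a-a^\delta$, is Lipschitz and bounded by $C\delta$. We integrate it along
the path by the multilevel Picard recursion of \cite{mlp}, while the known part of the equation is solved exactly.

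Fix an integer $M\geq4$ and put $\eta_k=\min\{\delta,\delta^{1/2}M^{-k/4}\}$. Let $Y^0=V^\delta$ and, for $k\geq1$,
\begin{align*}
Y^k_t&=V_0+\int_0^ta^\delta(Y^k_u)du+\int_0^tb^{\eta_k}(Y^k_u)dW_u+J^k_t,\\
J^k_t&=\sum_{j=0}^{k-1}\frac{n}{M^{k-j}}\sum_{i=1}^{M^{k-j}}\one\{U_{ji}\leq t\}
\Big(\alpha(Y^{j,i}_{U_{ji}})-\one\{j\geq1\}\,\alpha(\bar Y^{j-1,i}_{U_{ji}})\Big).
\end{align*}
The $U_{ji}$ are independent and uniform on $[0,n]$. The processes $Y^{j,i}$ and $\bar Y^{j-1,i}$ are copies of $Y^j$ and $Y^{j-1}$
built from the same $(V_0,W)$ and from fresh uniform variables. With $L$ the least integer such that $M^L\geq\delta^{-D}$, we use
\begin{equation}\label{eq:ml}
\E[f(Y^L)]=\E[f^\delta(Y^0)]+\E[(f-f^\delta)(Y^0)]+\sum_{k=1}^L\E[f(Y^k)-f(Y^{k-1})].
\end{equation}
The first term is known. The second is estimated from $M^L$ independent samples and the $k$th summand from
$M^{L-k}$, independently across terms.

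\subsubsection{Smoother models}

Let $r=s\geq2$. For $t\in[p-1,p)$ put $u(t,v)=\E[\prod_{k\geq p}f_k^\delta(V_k^\delta)\mid V^\delta_t=v]$, and put $u(n,\cdot)=1$.
This known function solves the backward equation of $V^\delta$ between observations. Let $\mathcal{L},\mathcal{L}^\delta$ be the
generators of $V,V^\delta$. It\^o's formula on each interval gives
\begin{gather}
\E[f(V)]=\mu(u(0,\cdot))+\E[G(V)],\label{eq:duhamel}\\
G(V)=\sum_{p=1}^n\Big(\prod_{k<p}f_k(V_k)\Big)\Big\{(\mathcal{L}-\mathcal{L}^\delta)u(U_p,V_{U_p})+(f_p-f_p^\delta)(V_p)\,u(p,V_p)\Big\},\nonumber
\end{gather}
where the $U_p$ are independent and uniform on $[p-1,p]$. We apply randomized MLMC \cite{rg} to $G$ in place of $f$.
Let $\delta_l=2^{-l}\delta$ and $P_l=2^{-l}\delta_l^2$, let $\beta_l$ be independent Bernoulli$(P_l)$ variables, and set
$$
\widehat G=G(V^\delta)+\sum_{l\geq1}\frac{\beta_l}{P_l}\big(G(V^{\delta_l})-G(V^{\delta_{l-1}})\big).
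$$
The last term of \eqref{eq:duhamel} is estimated from $\lceil\delta^{-D}\rceil$ independent copies of $\widehat G$.

\subsection{Analysis}

\begin{theorem}\label{thm:sharp}
Let $r\geq1$ be an integer and $s=\max\{r,2\}$. Then, as $\epsilon\to0$,
$$
\COST_{r,s}(\epsilon)=\epsilon^{-\frac{2D}{D+2r}+o(1)}.
$$
\end{theorem}

\begin{proof}
For the upper bound take $\delta=\epsilon^{2/(D+2r)}$. If $r=1$, Proposition \ref{prop:picard} shows that the estimator based on
\eqref{eq:ml} has squared bias at most $C_M\delta^2(2/M)^L$ and variance at most
$C_M\sum_{k=0}^L\delta^2(2/M)^kM^{k-L}$. So its MSE is at most $C_M2^L\epsilon^2$. Its expected cost is
$\lesssim\delta^{-D}+\sum_kM^{L-k}(3M)^k\lesssim M3^L\delta^{-D}$. Now $3^L\leq3\delta^{-D\log3/\log M}$, and $M$ is arbitrary.
If $r\geq2$, Proposition \ref{prop:smooth} gives an MSE $\lesssim\delta^{2r+D}=\epsilon^2$ at cost $\lesssim\delta^{-D}$.

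The lower bound is Bakhvalov's argument, applied to the drift. Let $\mu$ be uniform on $[0,1]^D$, $b=0$,
$g_1=1+\frac12\sin x_1$ and $g_p=1$ for $p>1$. Tile $[0,1]^D\cap\{\theta_1\leq1/2\}$ by $N=h^{-D}/2$ cubes of side $h$.
Independently in each cube, with probability $1/2$, let the drift of $X^1$ be a smooth non-negative bump that is supported
inside the cube and equals $ch^r$ on its middle half. All other drifts are zero. Let $\varphi=\varphi(\theta_1)\geq0$ be smooth, zero
for $\theta_1\leq1/2$ and positive at $3/4$.

No path leaves its cube, so the bumps contribute additively to $Z$, each by at least $ch^{r+D}$. An evaluation
gives information on one cube. With at most $N/2$ expected evaluations, the expected conditional variance of $Z$ is
therefore at least $cNh^{2r+2D}=ch^{2r+D}$. The numerator of $\pi(\varphi)$ is a fixed positive number, so an estimate of $\pi(\varphi)$
with MSE $\epsilon^2$ yields an estimate of $Z$ with MSE $C\epsilon^2$. Taking $h$ of order $\epsilon^{2/(D+2r)}$ concludes the proof.
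\end{proof}

\subsection{A Return to Lipschitz Coefficients}

The extra derivative of $b$ in the case $r=1$ cannot be dropped.

\begin{theorem}\label{thm:lip}
\leavevmode
\begin{itemize}
\item[{\rm(i)}] For every $D$ there is a $c>0$ such that $\COST_{1,1}(\epsilon)=\mathcal{O}(\epsilon^{-2+c})$.
\item[{\rm(ii)}] If $d\geq5$, then $\COST_{1,1}(\epsilon)\geq\epsilon^{-2+\frac{170}{43D-118}+o(1)}$, even if $b$ is the only unknown function.
\end{itemize}
In particular, for $d\geq5$ and $D\geq407$,
$$
\frac{2D}{D+2}<\liminf_{\epsilon\to0}\frac{\log\COST_{1,1}(\epsilon)}{\log(1/\epsilon)}
\leq\limsup_{\epsilon\to0}\frac{\log\COST_{1,1}(\epsilon)}{\log(1/\epsilon)}<2.
$$
\end{theorem}

\begin{proof}
For (i), take $\delta=\epsilon^{1/D}$ and $\delta_l=2^{-l}\delta$, and let $L$ be least with $\delta_L\leq\epsilon$. The value
$\E[f^{\delta}(V^{\delta})]$ costs $\lesssim\epsilon^{-1}$, and $|\E[f^{\delta_L}(V^{\delta_L})]-\E[f(V)]|\leq C\epsilon$.
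Estimate the $l$th difference between these by averaging $\lceil\delta_l^2\epsilon^{-2}\rceil$ copies of the estimator of
Proposition \ref{prop:level}. The MSE is $\lesssim L\epsilon^2$ and the cost is $\lesssim\epsilon^{-1}+\epsilon^{-2}\delta^c$. This proves (i)
once $\kappa$ is small. Part (ii) is proved in Section \ref{sec:hard}. Finally, $170/(43D-118)<4/(D+2)$ when $D\geq407$.
\end{proof}

The numbers in (ii) have not been optimized.

\section{A Hard Example}\label{sec:hard}

In a cube of side $h$, a Lipschitz integrand can hide an amount $h$, which one evaluation reveals. The square of the hidden
amount times the number of evaluations is $h^2$, and this leads to \eqref{eq:int}. We construct a diffusion
coefficient that hides an amount of about $h/\sqrt K$ from order $KA$ evaluations, where $K$ and $A$ are powers of $1/h$.
This gains a factor $A$.

Throughout, $A$ is a large integer, $B$ is the least even integer above $\log A$, and
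$$
q=A^{-4}B^{-1},\qquad K=A^{11}B^2,\qquad\text{so that}\quad qA^{-3/2}=K^{-1/2}.
$$

\subsection{A discrete martingale}

The martingale is driven by a register $(I,J)\in(\mathbb{Z}/A\mathbb{Z})^2$, a row and a column, started at $(0,0)$. It runs for $K$ rounds.
Each round has its own \emph{secret} $(i^*,j^*,\zeta)\in(\mathbb{Z}/A\mathbb{Z})^2\times\{-1,1\}$, from which we define
\begin{gather*}
\phi(j)=\zeta A^{-1/2}\big(\one\{j=j^*\}-1/A\big),\qquad H(i,j)=\one\{i=i^*\}\phi(j),\\
\nu(i,j)=\tfrac12+(1+qA)H(i,j)-q\zeta A^{-1/2}\one\{j=j^*\}\in(0,1).
\end{gather*}
A round consists of the steps below. Each uses a fresh uniform variable $U$ on $[0,1)$, and $(I,J)$ is the register before the step.
$$
\begin{array}{c|c|c}
\text{step}&\text{added to the register}&\text{increment } m(I,J,U)\\\hline
0&(0,\lfloor AU\rfloor)&H(I,J+\lfloor AU\rfloor)\\
k=1,\dots,A&(k\one\{U<q\},0)&(\one\{U<q\}-q)\big(H(I+k,J)-H(I,J)\big)\\
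A+1&(0,0)&\one\{U<\nu(I,J)\}-\nu(I,J)
\end{array}
$$
Every increment has mean zero in $U$ and at most two discontinuities on the circle $\R/\mathbb{Z}$. It is bounded by $A^{-1/2}$ in steps
$0,\dots,A$ and by $1$ in the last step. The moves of the register do not involve the secret. Moreover:
\begin{itemize}
\item[($*$)] in step $k$, the function $m(i,j,\cdot)$ is the same for all secrets with $i^*\notin\{i,i+k\}$ and $j^*\neq j$.
\end{itemize}

\begin{lemma}\label{lem:disc}
Let $\Sigma$ be the sum of all increments and $\zeta_1,\dots,\zeta_K$ the signs of the rounds. Uniformly in the secrets, as $A\to\infty$,
\begin{equation}\label{eq:phase}
\E[\cos(2\pi\Sigma)]=\cos\Big(2\pi K^{-1/2}\sum_{l=1}^K\zeta_l\Big)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Consider one round. Let $I_k$ be the row after step $k$ and $J$ the column after step $0$. The increments of steps $0,\dots,A$ sum to
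$$
H(I_A,J)-q\sum_{k=1}^A\big(H(I_{k-1}+k,J)-H(I_{k-1},J)\big)=(1+qA)H(I_A,J)-q\phi(J)+\phi(J)\Delta,
$$
where
$$
\Delta=q-qA\one\{I_A=i^*\}-q\sum_{k=1}^A\big(\one\{I_{k-1}+k=i^*\}-\one\{I_{k-1}=i^*\}\big).
$$
By definition $(1+qA)H-q\phi=\nu-\frac12+\zeta K^{-1/2}$. Including the last step, the round therefore contributes
$$
\one\{U<\nu(I_A,J)\}-\tfrac12+\zeta K^{-1/2}+\phi(J)\Delta.
$$
We have $|\Delta|\leq3qA$. Also $\Delta=0$ unless the row moves, which has probability at most $qA$. Given the earlier rounds, $J$ is uniform
and independent of $\Delta$. Hence $\phi(J)\Delta$ has conditional mean zero and second moment at most $9A^{-2}(qA)^3$.
The sum of these errors over the rounds has second moment at most $9Kq^3A=9/B$. Since $K$ is even, \eqref{eq:phase} follows.
\end{proof}

\subsection{Embedding in a diffusion}

We use five coordinates $(\tau,u,v_1,v_2,z)$, started at zero. The first is a clock, $d\tau=dt$, and we write $t$ for it.
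The coordinate $u$ supplies the uniform variables, $v=(v_1,v_2)$ stores $w$ times the register, and $z$ stores $\Lambda$ times the martingale.

Steps $0,\dots,A$ each last $1/(2K(A+1))$ and the last step lasts $1/(2K)$, so the $K$ rounds fill $[0,1]$. Outside $[0,1]$ only
the clock moves. Write $2\ell$ for the length of a step and $\ell_0=1/(4K(A+1))$ for the smaller value of $\ell$. In every step
\begin{equation}\label{eq:balance}
\|m\|_\infty\,\ell^{-1/2}\leq C\sqrt K .
\end{equation}
With $c_1>0$ a small constant, set
$$
\sigma_0=c_1(\ell_0/B)^{3/2},\quad P=\frac{\sigma_0}{B},\quad\sigma_1=\frac{P}{KAB},\quad
w=\frac{c_1\sigma_1\ell_0}{A},\quad\Lambda=\frac{c_1w}{\sqrt{KB}}.
$$
Then $\sigma_1=A^{-30+o(1)}$, $w=A^{-43+o(1)}$ and $\Lambda^2=A^{-97+o(1)}$. Let $S(x)=\int_0^x2\sin^2(\pi y)dy$.

\emph{First half of a step.} With $t\in[0,\ell]$ measured from its start, put
$$
\sigma(t)=\sigma_0(\sigma_1/\sigma_0)^{S(t/\ell)},\qquad\psi(t)=\sqrt{-(\sigma^2)'(t)}=2\sigma(t)\sqrt{\log(\sigma_0/\sigma_1)/\ell}\,\sin(\pi t/\ell).
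$$
For $v=w(i,j)\in w\mathbb{Z}^2$ and $\mathsf{N}$ standard normal, let
$$
Y(t,u,v)=\E\big[m\big(i,j,(u+\sigma(t)\mathsf{N})/P\bmod1\big)\big].
$$
For general $v$, with nearest lattice point $\bar v$, let $Y(t,u,v)=(1-2|v-\bar v|/w)_+Y(t,u,\bar v)$. The dynamics are
$$
du=\psi\,dW^1,\qquad dv=0,\qquad dz=e\,dW^1,\qquad e=\Lambda\psi\,\partial_uY.
$$

\emph{Second half of a step.} Let $k(u)\in\{0,\dots,A\}^2$ be the vector added to the register when $U=u/P\bmod1$, and let $\bar k(u)$
be its average over $[u-\sigma_1,u+\sigma_1]$. With $t\in[0,\ell]$ measured from the start of this half,
$$
du=dz=0,\qquad dv=w\,\bar k(u)\,\ell^{-1}S'(t/\ell)\,dt.
$$

\begin{lemma}\label{lem:embed}
These coefficients are Lipschitz with constant $Cc_1$, and $|e|\leq Cc_1w$, with $C$ independent of $c_1$ and $A$.
Equation \eqref{eq:phase} holds with $z_1/\Lambda$ in place of $\Sigma$.
\end{lemma}

\begin{proof}
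The coefficients of $u,v,z$ vanish at the ends of each half step, so it suffices to bound derivatives within one.
As $\log(\sigma_0/\sigma_1)\leq CB$, we have $|\psi|\leq C\sigma(B/\ell)^{1/2}$ and $|\psi'|\leq C\sigma(B/\ell)^{3/2}\leq Cc_1$. Also
$|\partial_u^jY|\leq C_j\|m\|_\infty\sigma^{-j}$ and
\begin{equation}\label{eq:heat}
\partial_tY+\tfrac12\psi^2\partial_u^2Y=0.
\end{equation}
By \eqref{eq:balance}, $|e|\leq C\Lambda\sqrt{KB}=Cc_1w$. In the same way, the derivatives of $e$ in $u$, $v$ and $t$ are at most $Cc_1w$ times
$1/\sigma_1$, $1/w$ and $B/\ell_0$ respectively. The derivatives of the drift of $v$ in $u$ and $t$ are at most $CwA/(\sigma_1\ell_0)$ and
$CwA/\ell_0^2$. All of these are at most $Cc_1$.

For each step let $U$ be the value of $u/P\bmod1$ at its end. The increments of $u$ are independent normal variables with variance
$\sigma_0^2-\sigma_1^2\geq P^2B^2/2$. By Fourier series, the density of $U$ given the past is within $Ce^{-B^2}$ of $1$. There are $K(A+2)$
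steps, so the whole sequence is within $o(1)$ of an independent uniform sequence in total variation. Run the discrete martingale on this sequence.

In one round the functions $k$ have at most $3A$ discontinuities per period in total. The probability that $u$ ever ends a step within $\sigma_1$
of a discontinuity is thus at most $CKA\sigma_1/P=C/B$. Outside this event $v/w$ follows the register exactly. By \eqref{eq:heat} and It\^o's
formula, $z/\Lambda$ then increases in each step by $Y(\ell,u_\ell,v)-Y(0,u_0,v)$. Since $m$ has mean zero, $|Y(0,\cdot,\cdot)|\leq Ce^{-B^2}$.
Since $m$ is a bounded step function with at most two discontinuities,
$$
\E\big|Y(\ell,u_\ell,w(I,J))-m(I,J,U)\big|\leq C\sigma_1/P.
$$
Summed over all steps these errors are $\mathcal{O}(1/B)$. Lemma \ref{lem:disc} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lip}(ii)}

Let $\xi\in\R^{D-5}$ consist of $\theta$ and the remaining state coordinates. It does not move and is uniform on the unit cube.
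Tile the half $\{\theta_1\leq1/2\}$ of that cube by $N=h^{-(D-5)}/2$ cells of side $h\in[w,2w]$. Give each round in each cell an independent,
uniformly distributed secret. In each cell multiply $e$ by a cut-off in $\xi$ that equals $1$ on the middle half of the cell and $0$ on its
boundary. Put $e=0$ outside the cells.

Let $\chi_0(\xi)\geq0$ consist of one tent of height $1$ supported on the middle half of each cell. Set
$$
g_1=1+c_1\Lambda\chi_0(\xi)\cos(2\pi z/\Lambda),\qquad g_p=1\ \ (p>1),\qquad\varphi=\min\{(\theta_1-1/2)_+,1\}.
$$
The cut-offs have Lipschitz constant $C/h$. By Lemma \ref{lem:embed}, all these models lie in $\mathcal{M}(1,1)$ if $c_1$ is small.
They differ only in $b$. We have $\pi(\varphi)=1/(8Z)$ and
\begin{equation}\label{eq:Z}
Z=1+\frac{c\Lambda}{N}\sum_{\text{cells}}F_{\rm cell},\qquad F_{\rm cell}=\cos\Big(2\pi K^{-1/2}\sum_l\zeta_{{\rm cell},l}\Big)+o(1),
\end{equation}
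where $F_{\rm cell}$ depends only on the secrets of its own cell.

An evaluation of $b$ concerns at most one cell, one round, one step $k$ and one register value $(i,j)$. We help the algorithm by disclosing the
secret of that round if $i^*\in\{i,i+k\}$, or if $j^*=j$, or if the round has now been queried at least $A/4$ times. By ($*$) it learns nothing else.
Given its information, the undisclosed secrets remain independent, their signs remain uniform, and $i^*,j^*$ are uniform on the rows and columns not yet tried.

An evaluation therefore hits an undisclosed $i^*$ or $j^*$ with conditional probability at most $6/A$. With $Q$ expected evaluations, the expected
number of disclosed secrets is at most $6Q/A+4Q/A$. If $Q\leq NKA/40$, then on average at least $N/2$ cells keep $K/2$ or more undisclosed signs.

In such a cell let $T$ be $K^{-1/2}$ times the sum of the undisclosed signs. For $\omega\in\{2\pi,4\pi\}$, the characteristic function of $T$ has modulus at most
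$\cos(\omega K^{-1/2})^{K/2}\leq e^{-\omega^2/4}$. So for every $x$,
$$
\mathrm{Var}\big(\cos(x+2\pi T)\big)\geq\tfrac12-\tfrac12e^{-4\pi^2}-e^{-2\pi^2}>0.49,
$$
and $F_{\rm cell}$ has conditional variance at least $1/4$ when $A$ is large. The cells are conditionally independent, so by \eqref{eq:Z} any
estimate of $Z$, and hence of $\pi(\varphi)$, has average MSE at least $c\Lambda^2/N$. We have shown that
$$
\COST_{1,1}(\epsilon_A)\geq NKA/40=A^{43D-203+o(1)}\quad\text{for}\quad\epsilon_A^2=\frac{c\Lambda^2}{2N}=A^{-(43D-118)+o(1)}.
$$
This holds for every large integer $A$, and $\COST_{1,1}$ is monotone, which proves (ii). \qed

\appendix

\section{Technical Results}

\begin{proposition}\label{prop:picard}
In $\mathcal{M}(1,2)$ we have $\sup_{t\leq n}\E|Y^k_t-V_t|^2\leq C_M\delta^2(2/M)^k$. Once the grid of mesh $\delta$ has been read,
$Y^k$ takes $\lesssim(3M)^k$ expected evaluations.
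\end{proposition}

\begin{proof}
Put $e_k(t)=\E|Y^k_t-V_t|^2$, so that $e_0\leq C\delta^2$. All processes are adapted if the uniform variables are revealed at time $0$.
Given $(V_0,W)$, the summands of $J^k_t$ are independent, and their means telescope to $\int_0^t\E[\alpha(Y^{k-1}_u)|V_0,W]du$.
Since $\alpha$ is Lipschitz and $|\alpha|\leq C\delta$,
$$
\E\Big|J^k_t-\int_0^t\alpha(V_u)du\Big|^2\leq C\int_0^te_{k-1}+\frac{C\delta^2}{M^k}+C\sum_{j=1}^{k-1}M^{j-k}\int_0^t(e_j+e_{j-1}).
$$
By \eqref{eq:interp}, $\|b-b^{\eta_k}\|_\infty^2\leq C\eta_k^4\leq C\delta^2M^{-k}$. Subtract the equations for $Y^k$ and $V$ and apply
Gronwall's lemma. For a constant $C_1$ that does not depend on $M$ or $k$,
$$
e_k(t)\leq C_1\delta^2M^{-k}+C_1\sum_{j<k}M^{j+1-k}\int_0^te_j .
$$
Induction on $k$ gives $e_k(t)\leq2C_1\delta^2(2/M)^ke^{2C_1Mt}$.

For the cost, if $\eta_k=\delta$ then no new values of $b$ are needed. Otherwise $\delta^{-1}<M^{k/2}$, and so
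$\eta_k^{-2}=\delta^{-1}M^{k/2}\leq M^k$. The process $J^k$ has at most $2M^k$ jumps. By Lemma \ref{lem:lazy}, the expected costs satisfy
$n_{-1}=n_0=0$ and
$$
n_k\leq C\rho^2M^k+\sum_{j<k}M^{k-j}(n_j+n_{j-1}+2).
$$
Hence $n_kM^{-k}\leq C\rho^2+2\sum_{j<k}n_jM^{-j}$, which gives $n_k\leq C\rho^2(3M)^k$.
\end{proof}

\begin{proposition}\label{prop:smooth}
In $\mathcal{M}(r,r)$ with $r\geq2$ we have $\E[\widehat G]=\E[G(V)]$ and $\|\widehat G\|_2\lesssim\delta^r$. Once the grid of mesh $\delta$ has
been read, $\widehat G$ takes $\lesssim1$ expected evaluations.
\end{proposition}

\begin{proof}
By \eqref{eq:interp}, the first two derivatives of $a^\delta,b^\delta,f_p^\delta$ are bounded by $C$ and the third by $C/\delta$.
Third derivatives of the coefficients enter the linear equation for the third derivative of the flow only through its source term.
Hence $|u|+|\nabla u|+|\nabla^2u|\leq C$ and $|\nabla^3u|\leq C/\delta$.

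The functions $a-a^\delta$, $bb^\top-b^\delta(b^\delta)^\top$ and $f_p-f_p^\delta$ have size $\lesssim\delta^r$ and Lipschitz constant $\lesssim\delta^{r-1}$.
So $|G|\lesssim\delta^r$, and $G$ has Lipschitz constant $\lesssim\delta^{r-1}$ for the uniform norm on paths.
Since $\|\sup_{t\leq n}|V^\eta_t-V_t|\|_2\leq C\eta^r$, Minkowski's inequality gives
$$
\|\widehat G\|_2\lesssim\delta^r+\sum_{l\geq1}\delta^{r-1}\delta_l^rP_l^{-1/2}
=\delta^r+\delta^{2r-2}\sum_{l\geq1}2^{-l(r-3/2)}\lesssim\delta^r .
$$
The series converges in $L^2$ and its expectation telescopes to $\E[G(V)]$. One value of $G$ takes $2n$ evaluations. By Lemma \ref{lem:lazy}
the expected cost is $\lesssim1+\sum_lP_l\delta_l^{-2}=2$.
\end{proof}

\section{Estimating One Level for Lipschitz Coefficients}

The scheme below takes steps longer than $\eta^2$ and replaces the remainder of the Euler step by a cheaper variable with nearly the same
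conditional moments. For smooth coefficients, substitutes of this kind are used in \cite{davie,fl}. The remaining error is cancelled by
rare signed corrections, in the spirit of \cite{bkh}.

\begin{proposition}\label{prop:level}
There is a $c=c(D)>0$ such that the following holds in $\mathcal{M}(1,1)$ for small $\kappa$, small $\epsilon$ and
$\epsilon/2\leq\eta\leq\epsilon^{1/D}$. The quantity $\E[f^\eta(V^\eta)-f^{2\eta}(V^{2\eta})]$ has an estimator that is bounded by $C\rho\eta$,
has bias at most $C\epsilon^2$ and takes $\lesssim\eta^{-2+c}$ expected evaluations.
\end{proposition}

\begin{proof}
\emph{Smoothness.} The pair $\mathbf{V}=(V^\eta,V^{2\eta})$ solves an equation in $\R^{2D}$. Its coefficients $\mathbf{a},\mathbf{b}$ are bounded by $C\rho$,
their $j$th derivatives are bounded by $C_j\eta^{1-j}$, and each of their values takes boundedly many evaluations.

The variable $F_0=f^\eta(V^\eta)-f^{2\eta}(V^{2\eta})$ satisfies $\|F_0\|_j\leq C_j\eta$ for all $j$. Replace it by
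$F=\rho\eta\,\vartheta(F_0/(\rho\eta))$, where $\vartheta$ is smooth, compactly supported and equal to the identity on $[-1,1]$. By Markov's inequality the mean
changes by at most $C\epsilon^2$. Let $u(x)$ be the conditional mean of $F$ given $\mathbf{V}_t=x$ and the values at earlier integer times. The process
$\mathbf{V}/\eta$ has coefficients whose derivatives of every order are bounded uniformly in $\eta$. Therefore
\begin{equation}\label{eq:ubound}
|u|\leq C\rho\eta,\qquad|\nabla^ju|\leq C_j\eta^{1-j}\quad(j\geq1).
\end{equation}

\emph{Parameters.} Let $\lambda=\eta^{-2c}$, $\sigma=\eta\lambda^{-1/4}$ and $R=\lambda^{D(D+1)}$. Let the step $T$ be within a factor $2$ of
$\eta^2\lambda^{2D+1/2}$, with $1/T$ an integer. Choose $c=c(D)$ so small that, for small $\eta$,
\begin{equation}\label{eq:par}
RT^2\leq\sigma^2/\lambda,\qquad(RT/\sigma)^3\leq T/\lambda,\qquad RT\leq1.
\end{equation}
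This is possible because at $c=0$ each inequality holds with a power of $\eta$ to spare. As $\lambda\geq\epsilon^{-2c/D}$, there is an integer
$k=k(D)\geq3$ with $\lambda^{-k/4}\leq\epsilon^3$.

\emph{One step from $x$.} Compose $\mathbf{a},\mathbf{b}$ with the projection onto the ball of radius $\rho^2\sqrt T$ about $x$. By the exponential martingale
inequality, this alters the solution on $[0,T]$ with probability at most $Ce^{-\rho^2/C}$. We keep the same letters for the new coefficients. They are
completely determined by $\lesssim(\sqrt T/\eta)^D\lesssim R$ evaluations, which we call a \emph{full reading}.

Write the solution at time $T$ as $y+\Xi$, where $y=x+\mathbf{a}(x)T+\mathbf{b}(x)W_T$, and put
$$
\Xi_0=\int_0^T\big(\mathbf{b}(x+\mathbf{b}(x)W_t)-\mathbf{b}(x)\big)dW_t,\qquad m=\E[\Xi|W_T],\qquad m_0=\E[\Xi_0|W_T].
$$
The Burkholder--Davis--Gundy inequality gives $\|\Xi_0\|_k\lesssim T$ and $\|\Xi-\Xi_0\|_k\lesssim T^{3/2}$.

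From $\lesssim\lambda^{2D}$ evaluations in the ball, construct a piecewise constant $\mathbf{b}^\circ$ with $|\mathbf{b}-\mathbf{b}^\circ|\leq C\sqrt T/\lambda$
everywhere. The part of $m_0$ that is then still unknown is, by the Brownian bridge decomposition,
$$
\E\Big[\int_0^T(\mathbf{b}-\mathbf{b}^\circ)(x+\mathbf{b}(x)W_t)\,\frac{W_T-W_t}{T-t}\,dt\,\Big|\,W_T\Big].
$$
Estimate it from $\lceil\lambda^{2D}\rceil$ independent bridge points, drawing $t$ with density $1/(2\sqrt{T(T-t)})$. Each weighted sample has $L^k$ norm at most
$CT/\lambda$. We obtain $\hat m_0$ with
$$
\E[\hat m_0|W_T]=m_0,\qquad\|\hat m_0\|_k\lesssim T,\qquad\E|\hat m_0-m_0|^2\leq CT^2\lambda^{-2D-2}\leq CT\sigma^2/\lambda.
$$
With an independent Bernoulli$(1/R)$ variable $\beta$, set
$$
\widehat\Xi=\hat m_0+\beta\big(R(m-m_0)+\sqrt R\,(\Xi-m)\big).
$$
A full reading is made only when $\beta=1$. So the law $Q(x,\cdot)$ of $y+\widehat\Xi$ can be sampled with $\lesssim\lambda^{2D}$ expected evaluations.
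Conditionally on $W_T$, the variable $\widehat\Xi$ has mean $m$ and covariance
$$
\mathrm{Cov}(\Xi|W_T)+\mathrm{Cov}(\hat m_0|W_T)+(R-1)(m-m_0)(m-m_0)^\top .
$$
Also $\|\Xi\|_k+\|\widehat\Xi\|_k\lesssim RT$. For a multi-index $\gamma$ let $\Delta_\gamma=\E[\Xi^\gamma-\widehat\Xi^\gamma|W_T]$. Then
\begin{equation}\label{eq:mom}
\E|\Delta_\gamma|\lesssim T\sigma^{|\gamma|}/\lambda\quad(|\gamma|<k),\qquad\E\big[|\Xi|^k+|\widehat\Xi|^k\big]\lesssim T\sigma^k.
\end{equation}
Indeed $\Delta_\gamma=0$ for $|\gamma|\leq1$. The first inequality of \eqref{eq:par} handles order $2$, and the second handles orders $3$ to $k$.

\emph{The correction.} By inverting a fixed Vandermonde system, choose for each $W_T$ a signed measure on $y+\sigma\{0,\dots,k\}^{2D}$ whose moments
about $y$ are the $\Delta_\gamma$, $|\gamma|<k$, and whose total variation is at most $C\sum_\gamma|\Delta_\gamma|\sigma^{-|\gamma|}$. Let $Q'(x,\cdot)$ be
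its average over $W_T$. A full reading determines $Q'(x,\cdot)$. By \eqref{eq:mom} its total variation $\|Q'\|$ is $\lesssim T/\lambda$, hence at most $T$ for small
$\kappa$ and $\epsilon$.

Let $P_T$ be the transition kernel of $\mathbf{V}$. Expand $u$ about $y$ to degree $k-1$. The polynomial terms cancel, and \eqref{eq:ubound} and \eqref{eq:mom} give
$$
|(P_T-Q-Q')u(x)|\lesssim T(\sigma/\eta)^k+e^{-\rho^2/C}\lesssim T\epsilon^3 .
$$

\emph{The estimator.} Run $n/T$ steps from $(V_0,V_0)$. At each step, with probability $1-T$, move by $Q$ and multiply a weight by $1/(1-T)$. Otherwise make a
full reading, move by $|Q'|/\|Q'\|$, and multiply the weight by $\|Q'\|/T$ and by the sign of $Q'$ at the new point (return zero if $Q'=0$).
Return the final weight times $F$.

The weight never exceeds $(1-T)^{-n/T}\leq C$ in modulus, so the estimator is bounded by $C\rho\eta$. Its mean is the integral of $F$ under the kernel $Q+Q'$.
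Replacing $P_T$ by $Q+Q'$ one step at a time bounds the bias by $C\epsilon^2$. The expected cost is
$\lesssim T^{-1}(\lambda^{2D}+TR)\lesssim\eta^{-2}\lambda^{-1/2}=\eta^{-2+c}$.
\end{proof}

\end{document}
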